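# The Adaptivity Complexity of Human Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preferences are usually collected in a few large batches, and optimal designs collect them in one. The known guarantees of such designs are exponential in the reward scale $B$, while known guarantees polynomial in $B$ rely on sequential feedback. We study how many batches are needed to find a near-optimal answer under a linear reward model with ranking feedback. Let the dimension be between $B$ and $\mathrm{poly}(B)$. We prove that the optimal budget is $e^{\Theta(B)}$ with one batch and $B^{\tilde\Theta(\log B)}$ with two. A polynomial budget requires $\Omega(\log\log B/\log\log\log B)$ batches, even for integer rewards. It is attained with $O(\log\log B)$ batches for integer rewards, and with $O(\log B)$ batches for arbitrary real rewards. The key idea is to build the design for polynomials of the features, although the reward is linear in them.

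## 1 Introduction

*Reinforcement learning from human feedback (RLHF)* learns a reward model from rankings of candidate answers. Annotation is slow, so queries are sent out in batches. Mukherjee et al. [1] showed how to precompute all queries with an *optimal design*. They expected their method to be near optimal, left lower bounds open, and saw no empirical benefit from a second, adaptive stage.

Their ranking analysis takes the norm bound $B$ on the model parameter to be $1$. For general $B$, guarantees of this kind grow exponentially in $B$ [1–4], because comparing a good answer with a bad one says almost nothing about the size of their gap. Xie et al. [5] asked whether this growth is avoidable. Chen et al. [6] showed that it is, with an algorithm that updates after every comparison. We ask *how much adaptivity is needed to escape the exponential*.

The question is specific to preferences. With absolute feedback, one batch of $\tilde O(d^2/\epsilon^2)$ observations finds an $\epsilon$-optimal answer in dimension $d$, whatever $B$ is [1].

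We make the following contributions:

1. We show that two batches reduce the budget to quasi-polynomial (Section 4). The first batch is a D-optimal design for polynomials of degree $O(\log B)$.
2. We attain a polynomial budget with $O(\log\log B)$ batches when the rewards lie on a grid, and with $O(\log B)$ batches in general (Section 5). The bounds do not depend on the number of answers, and they extend to any number of questions.
3. We prove that every one-batch method needs an exponential budget, and that no constant number of batches gives a polynomial one (Section 6). These lower bounds hold for integer rewards and rankings of any length.

The table summarizes the results for constant accuracy and $B\le d\le \mathrm{poly}(B)$. Entries marked † assume integer rewards.

| | Lower bound | Upper bound |
|---|---|---|
| Budget, 1 batch | $e^{\Omega(B)}$ | $e^{O(B)}$ |
| Budget, 2 batches | $B^{\Omega(\log B/\log\log B)}$ | $B^{O(\log B)}$ |
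| Budget, fixed $r\ge5$ batches | $B^{\Omega((\log B/\log\log B)^{1/(r-1)})}$ | $B^{O((\log B)^{3/(r-4)})}$ † |
| Batches, polynomial budget | $\Omega(\log\log B/\log\log\log B)$ | $O(\log\log B)$ †, $O(\log B)$ |

## 2 Setting

**Notation:** Let $[m]=\{1,\dots,m\}$ and $\|u\|_M^2=u^\top Mu$. Logarithms are natural unless a base is shown. The notation $\tilde O$ hides logarithmic factors.

**Setup:** A question has a finite set of answers, called *items*, with known feature vectors $\mathcal X\subset\mathbb R^d$. The reward of item $x$ is $f(x)=x^\top\theta_*$, where $\theta_*$ is unknown. We assume that $\|x\|_2\le1$ and $\|\theta_*\|_2\le B$ for a known $B\ge16$. The set $\mathcal X$ can be arbitrarily large. Multiple questions are treated in Section 5.4.

**Feedback model:** A *query* is a set of at least two items. The human ranks them according to the Plackett–Luce (PL) model, that is, by their rewards plus fresh independent standard Gumbel noise. In particular, $x$ is ranked above $x'$ with probability $1/(1+e^{f(x')-f(x)})$.

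**Objective:** An *$r$-batch algorithm* submits its queries in at most $r$ batches. It may be randomized, and each batch may depend on the feedback from earlier ones. Its *budget* is a hard limit on the total number of items shown, counted with repetition. It must return an *$\epsilon$-optimal* item, one with $f(\hat x)\ge\max_{\mathcal X}f-\epsilon$, with probability at least $1-\delta$. Here $\epsilon,\delta\in(0,1/2]$.

Let $n_r(d,B)$ be the least budget that suffices for every item set with $r$ batches, $\epsilon=1/2$, and $\delta=1/3$. Let $n_r^{\mathbb Z}(d,B)\le n_r(d,B)$ be the same quantity when all rewards are promised to be integers.

Choosing subsets of items is the model of [3, 4]. The method of [1], with the $K$-subsets of $\mathcal X$ as its lists, is a one-batch algorithm in this model.

The two closest related works are Chen et al. [6] and Cohen-Addad et al. [7]. The former gives a sequential algorithm with a budget polynomial in $B$. The latter sorts sets with bounded integer weights from sequential noiseless comparisons, by learning the subspace spanned by ties. We borrow this use of ties. Our problem is to force enough useful ties before seeing any of the feedback. More related work is in Appendix C.

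## 3 Optimal Design and Grouping

Our algorithms use two elementary tools. The first is a D-optimal design with the smallest possible support, also known as a barycentric spanner [8].

**Lemma 1 (Design).** *Let $V$ be a vector space of real functions on $\mathcal X$. There exist $S\subseteq\mathcal X$ with $|S|=\dim V$ and coefficients $\lambda_s(x)\in[-1,1]$ such that $p(x)=\sum_{s\in S}\lambda_s(x)p(s)$ for all $p\in V$ and $x\in\mathcal X$.*

*Proof.* Let $\phi(x)$ list the values at $x$ of a basis of $V$. Choose $S$ to maximize $|\det[\phi(s)]_{s\in S}|$. By Cramer's rule, each coefficient of $\phi(x)$ in the basis $(\phi(s))_{s\in S}$ is another such determinant divided by the maximal one. ∎

The second tool measures only the reward differences that are cheap to measure. Throughout, let
$$H=\lfloor2B\rfloor+1 .$$

**Lemma 2 (Grouping).** *Fix $S\subseteq\mathcal X$ and $\eta\le1/4$. With probability at least $1-\delta$, one batch of $O(|S|^2\eta^{-2}\log(|S|/\delta))$ pairwise queries yields:*

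*(a) a set of at most $H$ anchors in $S$ and, for each $s\in S$, an anchor $a(s)$ and an estimate of $f(s)-f(a(s))$ with error at most $\eta$;*

*(b) an item of $S$ with reward at least $\max_Sf-2\eta$.*

*Proof.* Estimate all pairwise win probabilities within $\eta/25$, using Hoeffding's inequality. The logit function clipped to $[-3,3]$ is $25$-Lipschitz. We therefore get antisymmetric estimates $D(s,s')$ within $\eta$ of $f(s)-f(s')$ clipped to $[-3,3]$.

Let the anchors be a maximal set with pairwise $|D|>2$. Their rewards lie in $[-B,B]$ and differ by more than $1$, so there are at most $H$ of them. By maximality, each $s$ has an anchor with $|D(s,a(s))|\le2$, and this difference is not clipped. This proves (a).

For (b), maximize $\min_{s'}D(s,s')$ over $s$. The best item scores at least $-\eta$, and so does the maximizer. ∎

We call this procedure $\mathrm{Group}(S,\eta)$. A parameter is *consistent* if it has norm at most $B$ and matches all estimates from part (a) within their errors. When the calls succeed, $\theta_*$ is consistent. If a step of an algorithm is impossible or would exceed its budget, the algorithm stops with an arbitrary output.

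## 4 Learning in Two Batches

We present the algorithm in Section 4.1 and bound its budget in Section 4.2.

### 4.1 Algorithm Lift

The algorithm has four parts. First, let $t=\lfloor2\log_2H\rfloor+1$ and take $S$ from Lemma 1, applied to all polynomials of degree at most $t$. Then $|S|\le(d+1)^t$. Set
$$\rho=\frac{\epsilon}{8Bd},\qquad\gamma=\frac{\rho}{4d},\qquad\eta=\frac{(\gamma/2)^t}{t(d+1)^t}.$$

Second, run $\mathrm{Group}(S,\eta)$ and pick a consistent $\hat\theta$. The remaining uncertainty is described by
$$U=\{u:\ \|u\|_2\le1,\ |(s-a(s))^\top u|\le\eta\ \text{ for all }s\in S\}.$$

Third, choose $u_1,\dots,u_d\in U$ with the largest absolute determinant. Take a maximal set $\mathcal Y\subseteq\mathcal X$ whose elements are more than $\rho$ apart in the seminorm $\max_i|z^\top u_i|$. Assign each item to an element of $\mathcal Y$ within distance $\rho$. This partitions $\mathcal X$ into cells.

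Finally, select the maximizer of $x^\top\hat\theta$ in each cell. Run Group on these items with accuracy $\epsilon/4$, and return the item from Lemma 2(b).

### 4.2 Budget with Two Batches

**Theorem 3 (Two batches).** *With probability at least $1-\delta$, Lift returns an $\epsilon$-optimal item. Its budget is $(dB/\epsilon)^{O(\log B)}\log(1/\delta)$.*

The theorem is proved in Appendix A.1. The main step is to bound the number of cells. Every function $x\mapsto x^\top u$ with $u\in U$ is nearly constant among the design points that share an anchor, and so is every product of $t$ such functions. By the choice of the design, these products are determined on all of $\mathcal X$, up to a small error, by their values at the $H$ anchors.

If there were many cells, some products would have the sign pattern of a large Hadamard matrix. That pattern cannot be realized in rank $H$.

## 5 Learning with a Polynomial Budget

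In Sections 5.1 and 5.2, we assume that the rewards lie on a grid. We remove the assumption in Section 5.3 at the price of more batches. Section 5.4 covers many questions.

**Assumption 1.** All differences $f(x)-f(x')$ are integer multiples of a known $\Delta\in(0,1]$.

This holds, for example, when the features and parameter have a known fixed precision.

### 5.1 Algorithm Residue

Let $\mathcal L$ be the additive group of integer-valued functions on $\mathcal X$ that are restrictions of affine functions. For a fixed item $x_0$, the function $F=(f-f(x_0))/\Delta$ lies in $\mathcal L$. Its values differ by at most $M=\lceil2B/\Delta\rceil$.

Every batch is a call of $\mathrm{Group}(S,\Delta/5)$. After rounding, it reveals $F(s)-F(a(s))$ exactly. The algorithm maintains
$$W=\{g\in\mathcal L:\ g(s)=g(a(s))\text{ for all pairs measured so far}\}.$$
This group contains the constant $1$ and only shrinks. We track two quantities:

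- For a prime $p$, let $V_{p,t}$ be the $\mathbb F_p$-span of all products of $t$ elements of $W$, reduced modulo $p$.
- For an integer $m$, call $x$ and $x'$ *equivalent modulo $m$* if $g(x)\equiv g(x')\pmod m$ for all $g\in W$. Let $N_m$ be the number of classes.

By Chebyshev's bound, there is $\bar p=O(\log M)$ such that the product of the primes $p\le\bar p$ exceeds $2M$. The algorithm has an integer parameter $q\ge2$ and three stages.

1. *Raise the degree.* For $t=1,q,q^2,\dots$, up to the first $t\ge\bar p\log_2(H+1)$, submit one batch. For each prime $p\le\bar p$, it includes $\dim V_{p,t}$ items such that no nonzero element of $V_{p,t}$ vanishes on all of them.
2. *Merge the moduli.* Start with the primes $p\le\bar p$ as moduli. Split the moduli into as few sets of size at most $q$ as possible, and replace each set by its product. Submit one batch with a representative of each class of each new modulus. Repeat until one modulus $m$ remains.
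3. *Select.* Pick any $\hat F\in\mathcal L$ that matches all measurements. Use it to find a best item in each class modulo $m$, as explained below. Submit these items and return the one from Lemma 2(b).

### 5.2 Budget Under Grid Rewards

**Theorem 4 (Grid rewards).** *Under Assumption 1, Residue returns a best item with probability at least $1-\delta$. It uses at most $4+3\log_q(C\log M)$ batches, where $C$ is an absolute constant, and its budget is*
$$\tilde O\big((d+H^q)^2/\Delta^2\big).$$
*For $q=2$, this is $O(\log\log(B/\Delta))$ batches and a budget of $\tilde O((d^2+B^4)/\Delta^2)$.*

*Proof.* Split $\delta$ evenly among the batches, and suppose that all calls of Group succeed.

*Stage 1.* The group $\mathcal L\subseteq\mathbb Z^{\mathcal X}$ lies in a real space of dimension at most $d+1$, so it has at most $d+1$ generators. Hence $\dim V_{p,1}\le d+1$ initially. The required items always exist, because point evaluations span the dual space of $V_{p,t}$.

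Consider the batch $S$ for degree $t$. The new $V_{p,t}$ is a subspace of the old one, so its elements are determined by their values on $S$. They also take equal values at $s$ and $a(s)$. Therefore $\dim V_{p,t}\le H$ after the batch. Since $V_{p,qt}$ is spanned by products of $q$ basis elements of $V_{p,t}$, the next batch needs at most $H^q$ items per prime.

We claim that $N_p\le H$ at the end of the stage. Suppose that $Z$ consists of $H+1$ items that are pairwise inequivalent modulo $p$. On any subset of $Z$ with at least two items, some $g\in W$ is nonconstant modulo $p$. It takes some value $c$ on at least one and at most half of these items, and $1-(g-c)^{p-1}$ is the indicator of that value.

Multiplying at most $\log_2(H+1)$ such indicators gives an element of $V_{p,t}$ that equals $1$ at one item of $Z$ and $0$ at the others. Remove this item and repeat. We obtain $H+1$ functions with a unit triangular matrix of values, which contradicts $\dim V_{p,t}\le H$.

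*Stage 2.* Let $m$ be a product of at most $q$ pairwise coprime moduli, each with at most $H$ classes. By the Chinese remainder theorem, $N_m\le H^q$. After the batch, each item is still equivalent to its representative, and the representative is equivalent to its anchor. Thus $N_m\le H$ again.

*Stage 3.* We have $F-\hat F\in W$. For $x$ and $x'$ in the same class, this gives
$$F(x)-F(x')\equiv\hat F(x)-\hat F(x')\pmod m .$$
The left side lies in $[-M,M]$ and $m>2M$, so it is known exactly. This identifies a best item in each class. The last batch returns an item with gap at most $2\Delta/5$, and so its gap is zero.

Every batch involves at most $\bar p(d+1+H^q)$ distinct items, and the budget follows from Lemma 2. The number of batches is at most $2+\lceil\log_q(\bar p\log_2(H+1))\rceil+\lceil\log_q\bar p\rceil$. This gives the stated bound because $H\le M+1$. ∎

The proof also applies to noiseless comparisons that report ties, with $H=M+1$. So for any family of subsets of $[d]$ with hidden integer weights of size $\mathrm{poly}(d)$, an optimal set can be found in $O(\log\log d)$ rounds of $\mathrm{poly}(d)$ comparisons. This is a parallel counterpart of the bounded-weight result of [7].

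### 5.3 Budget Under Real Rewards

**Theorem 5 (Real rewards).** *For arbitrary $\theta_*$, an $\epsilon$-optimal item can be found with probability at least $1-\delta$ using a budget of $\mathrm{poly}(d,B,1/\epsilon,1/\delta)$ and*
$$O\big(\log\min\{d,B\}+\log\log(dB/(\epsilon\delta))\big)$$
*batches.*

The theorem is proved in Appendix A.2. We cover the candidate items by $H$ translates of one ellipsoid, and halve a measure of its unexplored log-volume in each batch. The key is a dichotomy. Either some small batch halves this quantity whatever the feedback is, or a random smaller cover retains each candidate with high probability.

### 5.4 Many Questions

Suppose that there are $L$ questions with item sets $\mathcal X_1,\dots,\mathcal X_L$ and a common $\theta_*$. A query must stay within one question. The *average suboptimality* of $\theta$ is the reward gap of the item that maximizes $x^\top\theta$, averaged over a given distribution on the questions. Ties are broken by a fixed rule.

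**Corollary 6.** *Run the algorithm of Theorem 3, 4, or 5 with $\delta=\epsilon/B$, in parallel on $\lceil8Bd\log(3B/\epsilon)/\epsilon\rceil$ independently sampled questions. For Theorem 4, let Assumption 1 hold in each question. The outputs determine a random $\hat\theta$ whose expected average suboptimality is at most $21\epsilon$.*

The corollary is proved in Appendix A.3. It needs no additional batches, and its budget does not depend on $L$.

## 6 Lower Bounds

**Theorem 7 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following holds.*

*(a) If $\min\{d,B\}\ge C$, then $n_1^{\mathbb Z}(d,B)\ge e^{c\min\{d,B\}}$.*

*(b) Let $r\ge2$, $d\ge B$, and $\kappa=(\log B/\log\log B)^{1/(r-1)}$. If $\kappa\ge Cr$, then $n_r^{\mathbb Z}(d,B)\ge B^{c\kappa/r}$.*

The theorem is proved in Appendix A.4. In (a), two hidden items compete for first place, and comparisons of other items reveal almost nothing about which one wins. In (b), we hide a hard instance among many decoy copies, so that finding it wastes one batch. The copies must share coordinates to keep the dimension small. We index them by Reed–Solomon codewords and mask their small overlaps.

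Part (a) is tight up to the constant in the exponent when $B\le d\le\mathrm{poly}(B)$. To see this, apply Lemma 1 to affine functions and estimate all reward differences in $S$ within $\epsilon/(2d+2)$. This takes one batch of size $e^{O(B)}\mathrm{poly}(d/\epsilon)$. For $r=2$, part (b) matches Theorem 3 up to a factor of $\log\log B$ in the exponent.

**Corollary 8 (Adaptivity complexity).** *Let $B\le d\le\mathrm{poly}(B)$. For integer rewards, a budget of $\mathrm{poly}(B)$ is attainable with $O(\log\log B)$ batches and requires $\Omega(\log\log B/\log\log\log B)$ batches.*

*Proof.* The upper bound is Theorem 4. By Theorem 7, a polynomial budget forces $r\ge2$ and $\kappa=O(r)$. Taking logarithms gives $r\log r=\Omega(\log\log B)$. ∎

## 7 Conclusions

Unlike absolute feedback, ranking feedback makes adaptivity essential. A second batch reduces the worst-case budget from exponential to quasi-polynomial in the reward scale. A polynomial budget needs an unbounded number of batches, and for grid rewards we determine this number up to a factor of $\log\log\log B$.

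Two questions remain open. First, we do not know whether $O(\log\log B)$ batches suffice without Assumption 1. Second, our results concern the amount of feedback only. The designs involve optimization over the entire item set, and we make no claim of computational efficiency.

## A Proofs

The published results used below are stated in Appendix B.

### A.1 Proof of Theorem 3

Give each call of Group failure probability $\delta/2$, and suppose that both succeed.

**Step 1: Correctness.** The vector $u_*=(\theta_*-\hat\theta)/(2B)$ lies in $U$. The set $U$ is compact with nonempty interior, so Cramer's rule gives $u_*=\sum_ic_iu_i$ with $|c_i|\le1$. For $x$ and $x'$ in the same cell,
$$|(x-x')^\top(\theta_*-\hat\theta)|\le2B\cdot d\cdot2\rho=\epsilon/2 .$$
Thus the item selected in the cell of a best item is $\epsilon/2$-optimal. The second batch loses at most another $\epsilon/2$.

**Step 2: Many cells imply shattering.** Let $m=\lceil3d/\rho\rceil$. We prove that $|\mathcal Y|\le2m^t$. Suppose otherwise.

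Draw $\tau$ uniformly from $[0,\rho)$. Call $x\in\mathcal Y$ *clear* if all $d$ numbers $x^\top u_i$ are at distance at least $\gamma$ from $\tau+\rho\mathbb Z$. An item fails to be clear with probability at most $2d\gamma/\rho=1/2$. So we can fix $\tau$ for which more than $m^t$ items are clear.

Consider the functions $h(x)=x^\top u_i-v$ for $i\in[d]$ and $v\in(\tau+\rho\mathbb Z)\cap[-1,1]$. There are at most $m$ of them. Two clear items differ by more than $\rho$ along some $u_i$, so one of these functions has opposite signs on them.

By Lemma 11, there are $t$ such functions $h_1,\dots,h_t$ with the following property. For each $\sigma\in\{\pm1\}^t$, some clear item $x_\sigma$ satisfies $\sigma_jh_j(x_\sigma)\ge\gamma$ for all $j$. For $I\subseteq[t]$, let $p_I=\prod_{j\in I}h_j$. Then
$$\operatorname{sign}p_I(x_\sigma)=\prod_{j\in I}\sigma_j,\qquad|p_I(x_\sigma)|\ge\gamma^t.\tag{1}$$

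**Step 3: Shattering contradicts the number of anchors.** We have $|h_j|\le2$ on $\mathcal X$ and $|h_j(s)-h_j(a(s))|\le\eta$ on $S$. Telescoping gives $|p_I(s)-p_I(a(s))|\le t2^{t-1}\eta$. Define
$$G_{\sigma,I}=\sum_{s\in S}\lambda_s(x_\sigma)\,p_I(a(s)).$$
Collecting the terms with the same anchor shows that $G$ has rank at most $H$. Since $p_I$ has degree at most $t$, Lemma 1 gives
$$|G_{\sigma,I}-p_I(x_\sigma)|\le(d+1)^t\,t\,2^{t-1}\eta=\gamma^t/2 .$$
So $G$ has the signs in (1). By Lemma 12, its rank is at least $2^{t/2}>H$, which is a contradiction.

Finally, $|S|$, $|\mathcal Y|$, and $1/\eta$ are all $(dB/\epsilon)^{O(t)}$. The budget follows from Lemma 2. ∎

### A.2 Proof of Theorem 5

For a positive-definite $M$, let $\mathcal E(M)=\{z:z^\top M^{-1}z\le1\}$. Equivalently, $z\in\mathcal E(M)$ when $zz^\top\preceq M$. We use two facts:
$$\mathcal E(M+M')\subseteq\mathcal E(M)+\mathcal E(M'),\qquad(z+z')(z+z')^\top\preceq2zz^\top+2z'z'^\top.$$
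The first follows by comparing support functions.

For positive-definite $P$ and $Q$, call a set *$(m,P,Q)$-clustered* if it can be partitioned into at most $m$ cells, each inside a translate of $\mathcal E(P+Q)$. Define the potential
$$\ell(P,Q)=\log\det(P^{-1}+Q^{-1})+\log\det P=\log\det(I+PQ^{-1}).$$
It is unchanged when $P$ and $Q$ are scaled together, and it does not increase when $Q$ increases. For a call of $\mathrm{Group}(S,\eta)$, write $T=\sum_{s\in S}(s-a(s))(s-a(s))^\top$.

The algorithm makes $k$ halving steps, with $k$ chosen in Step 4. Let $\beta=\delta/(2k)$. Let $\bar s\ge\max\{H^2,d+1\}$ be the size bound of Lemma 13 for unions of $H^2$ ellipsoids and error $\beta$. All batches except the last use
$$\eta=\frac{\epsilon\,16^{-k-1}}{\sqrt{(d+1)(1+(k+1)\bar s)}} .$$
The calls of Group share failure probability $\delta/2$. The state is a triple $(\mathcal Y,P,Q)$, where $\mathcal Y\subseteq\mathcal X$ is $(H,P,Q)$-clustered. Fix a best item $x_*$.

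**Step 1: Initialization.** Run Group on the set $S$ of Lemma 1 for affine functions. Set $\mathcal Y=\mathcal X$ and
$$Q=2(d+1)\big((\eta/B)^2I+T\big),\qquad P=2(d+1)\sum_{s\in S}a(s)a(s)^\top+Q/d .$$
Every item can be written as $x=\sum_s\lambda_s(x)a(s)+\sum_s\lambda_s(x)(s-a(s))$. By the Cauchy–Schwarz inequality, $xx^\top\preceq P+Q$, so one cell suffices. The sum in $P$ has rank at most $\min\{d,H\}$, and hence
$$\ell(P,Q)\le1+\min\{d,H\}\log\big(1+(d+1)B^2/\eta^2\big).\tag{2}$$

**Step 2: A splitting inequality.** Consider any successful call of Group on a set $S\subseteq\mathcal Y$. Let $Q'=Q+T$ and $R=(P^{-1}+(4Q')^{-1})^{-1}$. We claim that $S$ is $(H^2,16R,32Q)$-clustered and
$$\ell(16R,32Q)+\ell(P,4Q')\le\ell(P,Q).\tag{3}$$

Partition $S$ by cell and anchor. Let $s,s'$ be in the same part, and let $z=(s-s')/2$. Then $z\in\mathcal E(P+Q)\cap\mathcal E(Q')$. Write $z=u+v$ with $u\in\mathcal E(P)$ and $v\in\mathcal E(Q)$. Since $u=z-v\in\mathcal E(4Q')$, we get $u^\top R^{-1}u\le2$. Therefore
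$$(s-s')(s-s')^\top=4zz^\top\preceq8uu^\top+8vv^\top\preceq16R+32Q,$$
which proves the first claim. The left side of (3) equals
$$\log\det\big(P^{-1}+(4Q')^{-1}+(2Q)^{-1}\big)+\log\det P .$$
This is at most $\ell(P,Q)$ because $Q'\succeq Q$.

**Step 3: Halving.** Let $\ell=\ell(P,Q)$. Call a subset of $\mathcal Y$ *simple* if it is $(H^2,P',32Q)$-clustered for some $P'$ with $\ell(P',32Q)\le\ell/2$. This depends only on the state. There are two cases.

*Case 1: Some $S\subseteq\mathcal Y$ with $|S|\le\bar s$ is not simple.* Run Group on $S$. By Step 2, we must have $\ell(16R,32Q)>\ell/2$. Then (3) gives $\ell(P,4Q')<\ell/2$. Move to the state $(\mathcal Y,P,256(Q+T))$.

*Case 2: All subsets of size at most $\bar s$ are simple.* Let $\nu$ be any distribution on $\mathcal Y$. The set given by Lemma 13 is simple, so it lies in a union of at most $H^2$ translates of some $\mathcal E(P'+32Q)$ with $\ell(P',32Q)\le\ell/2$. The items of $\mathcal Y$ in this union form a simple set of $\nu$-mass at least $1-\beta$.

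By the minimax theorem for finite games, there is a distribution over simple sets that contains each fixed item of $\mathcal Y$ with probability at least $1-\beta$. Draw $\mathcal Y'$ from it, with its matrix $P'$. Run Group on one representative of each cell of $\mathcal Y'$. If $x\in\mathcal Y'$ has representative $s$, then
$$(x-a(s))(x-a(s))^\top\preceq8(P'+32Q)+2T .$$
So $(\mathcal Y',8P',256(Q+T))$ is a valid state, with cells centered at the anchors. Its potential is at most $\ell(8P',256Q)\le\ell/2$.

In both cases, one batch halves the potential. Over $k$ steps, $x_*$ is discarded with probability at most $k\beta=\delta/2$.

**Step 4: Selection.** We have $\log(1/\eta)=O(k+\log(dB/(\epsilon\delta)))$. Hence there is a $k$ of the order stated in the theorem for which $2^{-k}$ times the bound in (2) is at most $\log2$. The final state then has $P\preceq Q$.

Let $\hat\theta$ be consistent. The final $Q$ is at most $2(d+1)256^k((\eta/B)^2I+\sum T)$, where the sum runs over all batches and involves at most $(k+1)\bar s$ pairs. For $x$ and $x'$ in the same cell,
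$$\big((x-x')^\top(\theta_*-\hat\theta)\big)^2\le8\|\theta_*-\hat\theta\|_Q^2\le64(d+1)256^k(1+(k+1)\bar s)\eta^2=\epsilon^2/4 .$$
Select the maximizer of $x^\top\hat\theta$ in each cell and finish as in Lift. The algorithm uses $k+2$ batches, and both $\bar s$ and $1/\eta$ are polynomial in $d$, $B$, $1/\epsilon$, and $1/\delta$. ∎

### A.3 Proof of Corollary 6

We fit a parameter to the outputs by online inverse optimization, in the spirit of [12]. This step asks no queries. Let $m$ be the number of sampled questions, and let $\hat x_j$ be the output for the $j$-th one.

Give weight $1$ to each point of an $\epsilon$-net $\mathcal N$ of the ball of radius $B$, where $|\mathcal N|\le(3B/\epsilon)^d$. At step $j$, let $\theta_j$ be the weighted mean, and let $x_j$ maximize $x^\top\theta_j$ in the $j$-th question. Multiply the weight of each $\theta$ by $1+(\hat x_j-x_j)^\top\theta/(4B)$. The total weight does not increase, because $(\hat x_j-x_j)^\top\theta_j\le0$.

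Let $g_j$ and $\hat g_j$ be the reward gaps of $x_j$ and $\hat x_j$. At the net point closest to $\theta_*$, the multiplier is $1+z_j$, where $|z_j|\le1/2$ and $4Bz_j\ge g_j-\hat g_j-2\epsilon$. On this range, $\log(1+z)\ge z/2-\tfrac32\max\{-z,0\}$. The final weight of this point is at most $|\mathcal N|$, so
$$4B\log|\mathcal N|\ge\sum_{j=1}^m\big(g_j/2-2(\hat g_j+2\epsilon)\big).$$
Since $\mathbb E\hat g_j\le\epsilon+2B\delta=3\epsilon$, we get $\frac1m\sum_j\mathbb Eg_j\le8B\log|\mathcal N|/m+20\epsilon\le21\epsilon$. The parameter $\theta_j$ is independent of the $j$-th question. It therefore suffices to return $\theta_j$ for a uniformly random $j$. ∎

### A.4 Proof of Theorem 7

An *$(m,\Sigma,A)$-instance* consists of a set of strings $\mathcal X\subseteq\Sigma^m$ and a random reward function $f(x)=\sum_{k\in[m]}f_k(x_k)$, where each $f_k$ takes integer values in $[-A,A]$. One-hot features scaled by $1/\sqrt m$ turn it into a linear model with
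$$d=m|\Sigma|,\qquad\|x\|_2=1,\qquad\|\theta_*\|_2\le Am\sqrt{|\Sigma|}.\tag{4}$$
Larger dimensions are obtained by padding with zeros. Since the rewards are integers, an algorithm succeeds with $\epsilon=1/2$ only if it returns a best item.

We use the following coupling. Suppose that the queried items fall into ordered *tiers*, with rewards in different tiers at least $\gamma$ apart. The *ideal* human ranks the tiers in order and uses an independent PL ranking within each tier. With shared Gumbel noise, a given pair from different tiers is inverted with probability at most $e^{-\gamma}$. Hence a run with budget $n$ differs from the ideal run with probability at most $n^2e^{-\gamma}$.

Fix a budget $n\ge1$ and $\zeta\in(0,1)$.

**Lemma 9 (One batch).** *For any $m\ge32\log(4n/\zeta)$, there is an $(m,\Sigma,6)$-instance with $|\Sigma|=4$ on which every one-batch algorithm with budget $n$ succeeds with probability at most $1/2+\zeta$.*

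*Proof.* By Hoeffding's inequality and greedy packing, there is a set $\mathcal U\subseteq\{\pm1\}^m$ of size at least $e^{m/32}/2$ with $|u^\top u'|\le m/4$ for all distinct $u,u'\in\mathcal U$. The items are pairs $(u,s)\in\mathcal U\times\{1,2\}$, with $k$-th symbol $(u_k,s)$. Draw $u_*\in\mathcal U$ and $\sigma\in\{\pm1\}$ uniformly and independently, and let
$$f(u,s)=s\,(u^\top u_*-m+\sigma).$$
This has the required form when the term $s\sigma$ is assigned to the first position. The unique best item is $(u_*,2)$ if $\sigma=1$, and $(u_*,1)$ otherwise.

The batch is independent of $u_*$, so it contains an item with $u=u_*$ with probability at most $n/|\mathcal U|\le\zeta/2$. All other items satisfy $f(u,1)\ge-5m/4-1$ and $f(u,2)\le-3m/2+2$. They form two tiers with $\gamma=m/4-3$, and $n^2e^{-\gamma}\le\zeta/2$.

Reward differences within a tier do not depend on $\sigma$. So when $u_*$ is missed, the ideal feedback is independent of $\sigma$ given $u_*$, and the output is correct with probability at most $1/2$. ∎

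Part (a) of the theorem follows from (4), with $m=\lfloor\min\{d/4,B/12\}\rfloor$ and $\zeta=1/10$.

**Lemma 10 (One more batch).** *Suppose that every $r$-batch algorithm with budget $n$ succeeds with probability at most $\alpha$ on an $(m,\Sigma,A)$-instance. For an integer $i\ge1$, let*
$$m'=(2i+1)m,\qquad R=(m'|\Sigma|+1)^{2i},\qquad\Gamma=2iA+\lceil\log(n^2/\zeta)\rceil .$$
*Then there is an $(m',\Sigma',A+2\Gamma R)$-instance with $|\Sigma'|\le2m'(n/\zeta)^{1/i}|\Sigma|$ on which every $(r+1)$-batch algorithm with budget $n$ succeeds with probability at most $\alpha+2\zeta$.*

*Proof.* Index the new positions by $(k,b)\in[m]\times\mathbb Z_{2i+1}$.

**Step 1: Masks.** We construct integers $g(k,b,z)\in(0,2R)$, for $z\in\Sigma$, with two properties:

1. $\sum_bg(k,b,z)=(2i+1)R$ for all $k$ and $z$.
2. Distinct sets of at most $i$ triples $(k,b,z)$ have distinct sums of $g$.

Draw $\xi_{k,b,z}$ independently and uniformly from $[R]$, and set $g(k,b,z)=R+\xi_{k,b,z}-\xi_{k,b+1,z}$. The first property holds by telescoping.

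For two distinct sets of at most $i$ triples, the difference of their indicators is nonzero and has at most $2i$ nonzero entries. So for some $(k,z)$, it is nonconstant along the cycle $\mathbb Z_{2i+1}$. Some $\xi_{k,b,z}$ then has a nonzero coefficient in the difference of the two sums, and the sums agree with probability at most $1/R$. There are fewer than $R$ pairs of sets, so a valid $g$ exists. Fix one.

**Step 2: The instance.** Let $w$ be the least power of two with $w\ge m'(n/\zeta)^{1/i}$. Identify the positions with distinct elements of $\mathbb F_w$. A *pointer* is a polynomial over $\mathbb F_w$ of degree less than $i$. There are $w^i\ge n/\zeta$ pointers, and any two agree in fewer than $i$ positions.

The new items are pairs $(x,\pi)$ of an old item and a pointer. The symbol at position $(k,b)$ is $(x_k,\pi(k,b))\in\Sigma\times\mathbb F_w$. Draw $f$ from the old instance and an independent uniform pointer $\pi_*$, and define
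$$f'_{(k,b)}(z,v)=\mathbb 1\{v=\pi_*(k,b)\}\big(\mathbb 1\{b=0\}f_k(z)+\Gamma g(k,b,z)\big).$$
Call $(x,\pi)$ *genuine* if $\pi=\pi_*$, and a *decoy* otherwise. By the first property of the masks, a genuine item has reward $f(x)+\Gamma Rm'$.

The reward of a decoy depends only on its *pattern*
$$\{(k,b,x_k):\ \pi(k,b)=\pi_*(k,b)\},$$
which has fewer than $i$ elements. The reward is within $iA$ of $\Gamma$ times the sum of $g$ over the pattern. By the second property, decoys with different patterns are separated by at least $\gamma=\Gamma-2iA$, in an order that does not depend on $f$. Moreover, every genuine item exceeds every decoy by at least
$$\Gamma R(m'-2i)-(m+i)A\ \ge\ \Gamma m-2imA\ \ge\ \gamma .$$
So the genuine items form the top tier, and each pattern forms a tier of equal rewards. The ideal and real runs differ with probability at most $n^2e^{-\gamma}\le\zeta$.

**Step 3: Simulation.** Given an $(r+1)$-batch algorithm for the new instance, we build an $r$-batch algorithm for the old one. The simulator draws $\pi_*$ itself. It can then rank any decoys as the ideal human would, by sorting the mask sums and breaking ties uniformly.

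The first batch is independent of $\pi_*$, so it contains a genuine item with probability at most $n/w^i\le\zeta$. In that case the simulator gives up. Otherwise it answers this batch without asking any query.

In later batches, it forwards the genuine items of each query to its own human, if there are at least two, and appends the ranked decoys. This reproduces the ideal feedback within budget $n$. A best new item is $(x,\pi_*)$ for a best old item $x$. The simulator therefore loses at most $2\zeta$ in success probability. ∎

**Proof of part (b).** Let $\Lambda=\log B$, $\lambda=\log n$, and $\zeta=1/(20r)$. Suppose for now that $q$ is an integer and that
$$2\le q\le\Lambda,\qquad n\ge20r,\qquad\lambda\le\Lambda^2.\tag{5}$$
Start from Lemma 9 with $m_0=O(\lambda)$. Apply Lemma 10 for $j=1,\dots,r-1$ with $i_j=q^{r-j}$. On the final instance, every $r$-batch algorithm with budget $n$ succeeds with probability at most $1/2+(2r-1)\zeta<2/3$.

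It remains to bound the parameters. Since $m_j\le m_0(3q^r)^r$, we have $\log m_j=O(r^2\log\Lambda)$. Since $n/\zeta\le n^2$ and the $i_j$ decrease geometrically,
$$\log|\Sigma_j|\le O(r^3\log\Lambda)+4\lambda/i_j .$$
Using $|\Sigma_0|=4$ and $i_j/i_{j-1}=1/q$ for $j\ge2$, we get
$$\log R_j=2i_j\log(m_j|\Sigma_{j-1}|+1)\le O(i_jr^3\log\Lambda)+8\lambda/q .$$
Also $A_j\le O(i_j\lambda)R_jA_{j-1}$. Summing over $j$ and using (4), the logarithms of the final dimension and parameter norm are both at most
$$C_1\big(q^{r-1}r^3\log\Lambda+r\lambda/q\big)\tag{6}$$
for an absolute constant $C_1\ge1$.

Now choose
$$q=\Big\lfloor\frac{\kappa}{16C_1}\Big\rfloor,\qquad n=\Big\lfloor\exp\Big(\frac{q\Lambda}{2C_1r}\Big)\Big\rfloor .$$
Because $\kappa^{r-1}=\Lambda/\log\Lambda$ and $r^3\le8^{r-1}$, the bound (6) is at most $\Lambda$. So the dimension and the norm are at most $B$. If $\kappa\ge Cr$ for a large enough $C$, then $4C_1r\le q\le\kappa\le\Lambda$ and (5) holds. Hence $n_r^{\mathbb Z}(d,B)>n\ge B^{c\kappa/r}$. ∎

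## B Supporting Lemmas

The following results are known.

**Lemma 11 (Sauer [10]).** *If a subset of $\{\pm1\}^m$ has more than $\sum_{j<t}\binom mj$ elements, then its projection on some $t$ coordinates is all of $\{\pm1\}^t$. For $m\ge2$, this sum is at most $m^t$.*

**Lemma 12 (Forster [9]).** *Let $G$ be a real matrix indexed by $\sigma\in\{\pm1\}^t$ and $I\subseteq[t]$, with $\operatorname{sign}G_{\sigma,I}=\prod_{j\in I}\sigma_j$. Then $G$ has rank at least $2^{t/2}$.*

**Lemma 13 (Nets [11]).** *Let $m\ge2$, let $\beta\in(0,1/2]$, and let $\nu$ be a finitely supported distribution on $\mathbb R^d$. There is a set $S\subseteq\operatorname{supp}\nu$ of size $O(d^2m\log m\cdot\beta^{-1}\log(1/\beta))$ such that every union of at most $m$ ellipsoids that contains $S$ has $\nu$-mass at least $1-\beta$.*

This is the $\beta$-net theorem for the complements of such unions. Ellipsoids are sublevel sets of quadratics and have VC dimension $O(d^2)$, so their $m$-fold unions have VC dimension $O(d^2m\log m)$ [11].

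## C Related Work

Zhu et al. [2] analyzed maximum likelihood under PL feedback, and [1, 3] built non-adaptive designs on that analysis. Their goal is to predict all reward differences, which is stronger than finding a good item. Theorem 7(a) shows that no choice of non-adaptive design or estimator removes their exponential factor, even for the weaker goal. It does not conflict with their guarantees at $B=1$.

Among adaptive methods, Lee et al. [4] removed the exponential factor from the leading term, and it remains in a lower-order term. Chen et al. [6] obtained a polynomial bound with $O(B)$ stages, each of which is sequential. Zhao and Jun [15] studied instance-dependent adaptive designs, and Zhang et al. [16] studied saturation of the link function in sequential regret minimization.

Sawarni et al. [17] gave batched algorithms for generalized linear bandits, with lower-order terms that depend on the inverse minimum slope of the link. Maiti et al. [18] showed a polynomial benefit of adaptivity under absolute feedback. Under ranking feedback, our results show that the benefit is exponential.

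Valiant [19] showed that the maximum of $N$ unstructured items takes $\Theta(\log\log N)$ rounds of $N$ comparisons. Our algorithms need not query most of the items, and our double logarithm is in the reward scale. Inference about unqueried items from comparisons goes back to Kane et al. [20] and was applied to optimization in [7]. The proof of Lemma 10 follows the round-elimination pattern of [14], and it uses polynomial designs with small intersections as in [13].
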